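\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,mathptmx}
\newcommand{\B}{\mathbb{B}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Knows}{\mathrm{Knows}}
\newcommand{\Below}{\mathrm{Below}}
\newcommand{\Same}{\mathrm{Same}}
\newcommand{\eop}{~$\Box$}

\begin{document}
\title{Which laws of Kolmogorov complexity relativize?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider first-order sentences that speak only about complexities: the quantifiers range over strings and integers, and the atomic formulas are linear inequalities for conditional complexities and integers. Allow an error $O(f(m))$ in every inequality, where $m$ is the largest complexity or absolute value of its variables, and $f$ is computable and non-decreasing with increments at most~$1$. If $f$ is unbounded, every such sentence holds either for all oracles or for none. If $f$ is constant, every arithmetical property of the Turing degree of the oracle is expressed by a sentence. In particular, some sentence is true for Kolmogorov complexity and false relative to every non-computable oracle. We also give a single sentence that determines conditional complexity among all two-argument functions with natural values, up to a bounded error, a correspondence between the arguments, and the unit of measurement. The results hold for both plain and prefix complexity.
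\end{abstract}

\section{First-order laws}
\label{sec:laws}

Let $K$ be plain or prefix Kolmogorov complexity (see~\cite{suv}; everything below is proved for both), and let $K^A$ be its version with oracle~$A$. Muchnik, Mezhirov, Shen and Vereshchagin~\cite{mmsv} asked why theorems about $K$ usually remain true for~$K^A$. They showed that a Borel property that ignores bounded changes of the function has the same truth value for all $K^A$ with $A$ in some upper cone of Turing degrees. This says nothing about $K$ itself. Their example of a property that does depend on the oracle refers to specific strings, the prefixes of Chaitin's~$\Omega$. We find out what happens for statements that refer to nothing but complexity.

Consider formulas with variables of two sorts, strings and integers. An \emph{atom} is an inequality $L\ge0$, where $L$ is an integer linear combination of~$1$, integer variables, and terms
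 $$K(x_1,\ldots,x_p\,|\,y_1,\ldots,y_q)$$
whose arguments are string variables. Formulas are built from atoms by $\land,\lor,\lnot$ and unbounded quantifiers of both sorts. There are no symbols for lengths, bits, individual strings or algorithms. Two examples of sentences are
 $$\forall x\,\forall y\ [K(x,y)=K(x)+K(y|x)],\qquad \forall x\,\exists y\ [K(y|x)=0\ \land\ 2K(y)=K(x)].$$

Such laws hold only approximately, so we need to say how errors are treated. A \emph{precision} is a computable function $f\colon\mathbb{N}\to\{1,2,\ldots\}$ such that $f(n)\le f(n+1)\le f(n)+1$. The \emph{size} of a string $x$ is $K^A(x)$, and the size of an integer is its absolute value. An \emph{$O(f)$-reading} of a formula for $K^A$ assigns a truth value to each occurrence of an atom $L\ge0$, for all values of its variables. For some constant~$c$, the \emph{tolerance} of the reading, this truth value must be correct whenever $|L|>cf(m)$, where $m$ is the maximal size of the variables in the atom. A sentence \emph{holds with precision $O(f)$} if it is true in some $O(f)$-reading. This does not depend on the choice of the optimal decompressor. Both examples above hold with precision $O(\log m)$.

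\medskip

\textbf{Theorem 1}. \emph{Let $f$ be an unbounded precision. If a sentence holds with precision $O(f)$ for one oracle, then it holds with precision $O(f)$ for every oracle.}

\medskip

So no cone is needed, however slowly the error grows. For bounded errors the picture is the opposite. The property ``$\varphi$ holds with precision $O(1)$ for $K^A$'' is clearly arithmetical in $A$ and depends only on the Turing degree of~$A$. There are no other restrictions.

\medskip

\textbf{Theorem 2}. \emph{Let $P$ be an arithmetical property of oracles that depends only on the Turing degree. From a definition of $P$ one can effectively construct a sentence $\varphi_P$ such that, for every $A$ and every $O(1)$-reading for $K^A$, the sentence $\varphi_P$ is true if and only if $P(A)$. In particular, there is a sentence that holds with precision $O(1)$ for $K^A$ if and only if $A$ is computable.}

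\medskip

Exact evaluation for any function $K^A+O(1)$ is one of the readings. Hence these sentences do not exploit any peculiarities of the decompressor. The same construction gives an axiom for Kolmogorov complexity in a language with no symbol for computability.

\medskip

\textbf{Theorem 3}. \emph{There is a sentence, using only terms of the form $K(x|y)$, that is true for every function $K+O(1)$ and has the following property. Suppose that it is true when string variables range over an arbitrary set $X$, integer variables range over $\mathbb{Z}$, and $K$ is replaced by a function $D\colon X\times X\to\mathbb{N}$. Then there are a real $\lambda>0$ and a relation $\sim$ between $X$ and strings, in which every element of either side has a partner, such that}
 $$D(w|w')=\lambda K(x|x')+O(1)\qquad\text{\emph{whenever $w\sim x$ and $w'\sim x'$.}}$$

Theorems 2 and 3 are proved in Section~\ref{sec:constructions}. We write $\B^n$ for the set of $n$-bit strings; logarithms are binary.

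\medskip

\textbf{Proof of Theorem 1}. A finite game handles any bounded range of sizes, and distant ranges do not interact because the smaller elements are lost in the error term.

Bring the sentence $\varphi$ to prenex form without negations, using $-L-1\ge0$ for the negation of $L\ge0$. Let $k$ be the number of quantifiers, and let $r\ge1$ bound the lengths of tuples. Let $\varphi[c]$ be obtained by replacing each atom with $L\ge -cf(m)$. Then $\varphi$ holds with precision $O(f)$ if and only if $\varphi[c]$ is true for some~$c$. Assume that $\varphi[c]$ is true for $K^A$, and let $B$ be another oracle. Constants in the $O$-notation may depend on all these data, but not on the numbers $b$ and $j$ below.

Fix a large integer $b$. Put $n_0=0$, and let $n_{i+1}$ be the least number such that
 $$n_{i+1}\ge n_i+b+i\quad\text{and}\quad f(n_{i+1})>n_i.$$
Note that $f(n_i)\ge i$. A string or an integer has \emph{level} $i$ if its size is in $[n_i,n_{i+1})$. If the levels of two elements differ by at least~$2$, then the smaller size is less than $f$ of the larger one.

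A \emph{truncation} of an atom is obtained by deleting some (possibly none) of its variables from the tuples and from the linear combination. If the deleted variables have sizes at most~$s$, the value of $L$ changes by $O(s+1)$.

Let $R=4^{k+2}$. For $j\ge0$ put $N=n_{j+R}$. A \emph{table} is a function $F(\bar x|\bar y)$ with values in $\{0,\ldots,rN\}$, where $\bar x,\bar y$ are tuples of at most $r$ strings from $\B^N$. A table defines a finite two-sorted structure on $\B^N$ and $\{-N,\ldots,N\}$. Its relations are ``the level equals $j+d$'' for $|d|\le R$, and $L'\ge -bf(m)$ for all truncations $L'$ of the atoms of~$\varphi$. Here terms, sizes and levels are computed using~$F$.

The signature does not depend on $j$ and $b$. The \emph{type} of a table is the class of its structure under equivalence in the $k$-round Ehrenfeucht--Fra\"\i ss\'e game~\cite{ef}. There are $O(1)$ types, and the type of a table is computable.

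\smallskip

\textbf{Lemma 1}. \emph{For every $j$ there are two tables of the same type that differ from $K^A$ and $K^B$, respectively, by $O(\log(j+b))$.}

\smallskip

\textbf{Proof of the Lemma}. For a set $\Theta$ of types consider a finite version of the game from~\cite{mmsv}. Alice and Bob each enumerate a conditional decompressor, which must be prefix-free in the case of prefix complexity. Conditions and outputs are tuples as above, and programs have length at most $rN$. A player may pass. Let $F$ be the minimum of $rN$ and the two complexity functions obtained in the limit. Alice wins if the type of $F$ is in~$\Theta$.

There are finitely many positions, and every move other than a pass is irreversible. So backward induction finds a winning strategy for one of the players, given $j$, $b$ and~$\Theta$. Run this strategy against the enumeration of the optimal decompressor with an oracle $Z\in\{A,B\}$. The play is $Z$-computable given $j,b,\Theta$. Hence the resulting table differs from $K^Z$ by at most $e=O(\log(j+b))$. Choose one bound $e$ that serves all $\Theta$ and both oracles.

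Now let $\Theta$ consist of the types of all tables that are $e$-close to $K^A$. Bob cannot have a winning strategy, since running it with $Z=A$ produces such a table. So Alice has one. Running it with $Z=B$, we get a table that is $e$-close to $K^B$ and has type in~$\Theta$.\eop

\smallskip

We now choose values for the quantifiers of $\varphi$ on two sides in parallel. For an existential quantifier we take the element on the $A$-side provided by the truth of $\varphi[c]$, and look for a counterpart on the $B$-side. For a universal quantifier we are given an element on the $B$-side, and look for a counterpart on the $A$-side.

Let $l_i$ be the level of the element given in round~$i$, and put $\rho_i=4^{k-i+2}$. If $|l_i-l_h|\le\rho_i$ for an earlier round $h$, then round $i$ joins the \emph{group} of such an~$h$. Otherwise it starts a new group with center $j=l_i$. By induction, after round $i$ the numbers $l_h$ from different groups differ by more than $\rho_i$. Within a group they differ from the center by less than $R/4$.

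For a group with center $j$ we use the Duplicator's winning strategy for the two structures from Lemma~1. Integers enter these structures as they are. A given string $x$ has size less than $N$, and we replace it by its $N$-bit ordinal number in the enumeration of all such strings (with the oracle of its side). The string and this number have complexity $O(\log(j+b))$ conditional on each other. The Duplicator's answer is the counterpart.

Passing between the actual elements and the finite structures changes all terms and sizes by $O(\log(j+b))$. The levels involved are intervals of length at least $b+\max(0,j-R)$, and $f\ge\max(1,j-R)$ on them. So, if $b$ is large enough, for every $j$ this passage changes a level by at most~$1$, a term by $O(\log b)f(m)$, and $f(m)$ by a factor $O(\log b)$. In particular, both elements of round $i$ have levels within $2$ of~$l_i$.

Suppose that at the end an atom satisfies $L\ge-cf(m)$ on the $A$-side. Among its variables take one with maximal $l_i$, and delete all variables outside its group. Since $\rho_k=16$, on both sides the deleted variables have sizes less than $f(m)$, and $m$ does not change. So the truncation satisfies $L'\ge-O(f(m))$ on the $A$-side. In the first finite structure we get $L'\ge-O(\log b)f(m)$, hence $L'\ge-bf(m)$ if $b$ is large enough. The same relation then holds in the second structure. Going back, we get $L\ge-c'f(m)$ on the $B$-side, where $c'=O(b\log b)$ does not depend on the play. Thus $\varphi[c']$ is true for~$K^B$.\eop

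\section{Discussion}
\label{sec:discussion}

Before proving Theorems 2 and 3, we note some consequences and related work.

\medskip
\textbullet\quad
The game method of~\cite{mmsv} is incomplete even for first-order laws. Consider its version for conditional complexity, where Alice wins if $\varphi_P$ holds with precision $O(1)$ for the resulting function. A winning strategy for Alice makes $\varphi_P$ true for all oracles that compute this strategy. So, if $P(A)$ says that $A$ is computable, then $\varphi_P$ is a true law for which Alice has no winning strategy at all.

\medskip
\textbullet\quad
The cone may have to start very high. Every hyperarithmetical set is computable from a set $H$ that is the only solution of an arithmetical condition~\cite{sacks}. The property $A\ge_T H$ is then arithmetical, and the base of any cone on which its sentence has a constant truth value computes~$H$. In general, by Theorem~2 the proposition of~\cite{mmsv}, restricted to first-order laws, is equivalent to Martin's cone theorem for all arithmetical sets of degrees. Friedman~\cite{friedman} showed that the latter is not provable in second-order arithmetic.

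\medskip
\textbullet\quad
Taking properties $P$ that do not mention the oracle, we see that the set of sentences that hold for $K$ with precision $O(1)$ is many-one equivalent to true arithmetic. The set of sentences that hold with precision $O(1)$ for \emph{all} oracles is $\Pi^1_1$-complete. For hardness, given a computable tree in $\mathbb{N}^*$, let $P(A)$ say that $A$ computes no infinite path through it.

\medskip
\textbullet\quad
The use of finite games for statements about strings of one length is well known~\cite{mmsv,ver,msv}, and Lemma~1 is an instance of it. What Theorem~1 adds is unbounded quantifiers and arbitrarily slow growth of the error. Muchnik and Romashchenko~\cite{mr} studied formulas of a similar kind for a different question: whether the properties of a \emph{given} tuple survive the addition of an independent condition.

\medskip
\textbullet\quad
Theorem~2 is analogous to Shore's result~\cite{shore} that the first-order theory of the Turing degrees changes under relativization. Its plan also comes from degree theory~\cite{sw,nss}: interpret arithmetic, then define the connection between the elements and their arithmetical codes. The coding itself is different. For Shannon entropy, an interpretation of true arithmetic was found by C.~T.~Li~\cite{li}. Earlier axiomatic descriptions of complexity, by Shen and by Taveneaux (see~\cite{taveneaux}), assume upper semicomputability and refer to computable functions.

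\medskip
\textbullet\quad
Our sentences are long, since they contain a definition of arithmetic. We do not know a short non-relativizing law, or one that has been studied for other reasons.

\section{Constructions}
\label{sec:constructions}

Fix an oracle $A$ and a tolerance. In this section all readings are $O(1)$-readings with this tolerance, and every claim about a formula is made for \emph{all} of them. Complexities and algorithms are relativized to $A$ unless stated otherwise; $C$ denotes plain complexity. The formulas themselves will not depend on $A$ or on the tolerance.

Formulas may contain integer \emph{parameters} $M,c_1,c_2,\ldots$ Each is assumed to be sufficiently large, given $A$, the tolerance and the earlier parameters. Constants in $O(1)$ may depend on the parameters already introduced. In the end we bind the parameters, in order, by the quantifiers ``for all sufficiently large'', written as $\exists b\,\forall c\,(c\ge b\to\cdots)$. A bounded error in $c\ge b$ does not affect this step.

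The main goal is a formula that recognizes, up to $O(1)$ bits of information, the string with a given arithmetical code.

\subsection*{Definable functions}

Call a real-valued function $g$ of strings and integers \emph{definable} if some formula, using only terms $K(x|y)$, expresses $g\le t$ with bounded error: it is true for $t\ge g+O(1)$ and false for $t\le g-O(1)$.

Definable functions are closed under bounded changes and rational linear combinations. For example, $g+h\le t$ is written as $\exists s\,(g\le s\land h\le t-s)$. They are also closed under binary minimum and maximum, and under minimum and maximum over a variable when these are finite. If $h(s)$ is Lipschitz with constant~$\Lambda$, we may substitute a definable $g$ for $s$ by taking $\min_s[h(s)+\Lambda|s-g|]$. In particular, we may minimize or maximize a Lipschitz function over an interval or a half-line. Inequalities between definable functions will be used as formulas; they are read with bounded error.

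We have
 $$C(x)=\max_y C(x|y)+O(1),\qquad C(x|y,z)=\max_u\,[C(x|u)-2C(y|u)-2C(z|u)]+O(1).$$
In the second formula the choice $u=(y,z)$ gives one inequality, and composition of programs gives the other. The same works for more conditions and for prefix complexity.

If $K$ is prefix complexity, then $C(x|y)$ is still definable. For $t\ge0$ the standard counting formula~\cite{suv} says
 $$\log\bigl(1+\#\{v: K(v|z)\le t\}\bigr)=t-K(t|z)+O(1).$$
The left side is at most $s$, up to $O(1)$, if and only if $s\ge0$ and $\exists y\,\forall v\,(K(v|z)\le t\to K(v|y)\le s)$; take the list of these $v$ as~$y$. So $K(t|z)$ is definable. Then so are
\begin{align*}
K(x|y,t)&=\max_z\,[K(x|y,z)-K(t|z)]+O(1),\\
C(x|y)&=\min_{t\ge0}\,[t+2\max(0,K(x|y,t)-t)]+O(1).
\end{align*}
The last line is a form of Levin's formula for $C$. For one inequality take $t=C(x|y)$. For the other, note that $t$ can be recovered from a program of length $t+e$ using $O(\log(|e|+2))$ extra bits. From now on we work with~$C$.

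\subsection*{Complexities of integers}

The language does not allow an integer as an argument of $C$. Instead, we represent it by a string that has approximately this complexity. For a tuple $\bar y$ of strings and a tuple $\bar a$ of at most two integers, put
 $$\Delta(t\,|\,\bar y;\bar a)=\max_{\bar u}\ \min_u\ \Bigl[C(u\,|\,\bar y,\bar u)+|C(u)-t|-\sum_i|C(u_i)-a_i|\Bigr].$$
This function is definable and $1$-Lipschitz in each integer argument. Let $\omega_H$ encode $H$ and the list of all strings of complexity at most $3H$, with their complexities. It can be computed from $H$ and the number of halting programs of length at most $3H$, so $C(\omega_H)=O(H)$.

\smallskip

\textbf{Lemma 2}. (a) \emph{If $H$ is large enough and $0\le t,a_i\le H$, then}
 $$\Delta(t\,|\,\bar y,\omega_H;\bar a)=C(t\,|\,\bar y,\omega_H,\bar a)+O(1).$$
(b) \emph{The function $\log(e+1)$ of an integer $e\ge0$ is definable.}

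\smallskip

\textbf{Proof}. Let $u(s)$ be the first string of length $s$ and complexity at least~$s$. Its complexity is $s+O(1)$. For $s\le H$ it can be computed from $s$ and~$\omega_H$.

(a) For the lower bound take $u_i=u(a_i)$. Consider any $u$, and let $d=|C(u)-t|$. If $u$ is listed in $\omega_H$, then $t$ is obtained from $u$ and $\omega_H$ using $O(\log(d+2))\le d+O(1)$ self-delimiting bits. Otherwise $d\ge H\ge C(t)-O(1)$. In both cases the bracket is at least $C(t|\bar y,\omega_H,\bar a)-O(1)$.

For the upper bound, given $\bar u$, take $u=u(t)$. If all $u_i$ are listed, then each $a_i$ is obtained from $u_i$ using $|C(u_i)-a_i|+O(1)$ bits, which the subtracted terms pay for. Otherwise we subtract at least $H\ge C(u)-O(1)$.

(b) We claim that $\min_y\max_{0\le s\le e}\Delta(s|y)=\log(e+1)+O(1)$. The list $y=(u(0),\ldots,u(e))$ gives the upper bound. For any $y$, at most $\sum_{d\ge0}2\cdot2^{m-d+1}=2^{m+3}$ integers $s$ satisfy $\Delta(s|y)\le m$. This gives the lower bound.\eop

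\subsection*{Finite sets of integers}

We store a finite set in the binary expansion of an integer. Blocks of $M$ bits that increase the complexity mark the elements of the set, and all other bits are zeros.

A \emph{code} is a triple $p=(y,t,\ell)$ of a string and two integers; a negative $t$ is treated as~$0$. Put
\begin{align*}
h_p(a)&=\min_{0\le s\le t}\,\bigl[\Delta(s\,|\,y;a)+2\max(0,\log(t-s+1)-a)\bigr],\\
\gamma_p(a)&=\min\bigl(h_p(a)-h_p(a+M),\ a,\ \ell-a\bigr).
\end{align*}
These functions are definable, with an error that does not depend on the parameter~$M$. The constants in the next lemma do not depend on $M$ either.

\smallskip

\textbf{Lemma 3}. \emph{Let $Z$ be a non-empty finite set of integers that are at least $M$ and have pairwise distances at least $M$. There is a code $p$ such that $\gamma_p(a)\ge M-O(\log M)$ for $a\in Z$, and $\gamma_p(a)\le O(\log M)$ whenever the distance from $a$ to $Z$ is at least~$M$.}

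\smallskip

\textbf{Proof}. Let $\ell=\max Z+M$ and $y=\omega_H$, where $H=2^{\ell+M}$. For $0\le t<2^\ell$ and $0\le a\le\ell+M$, Lemma~2 gives
 $$h_p(a)=C\bigl(\lfloor t/2^a\rfloor\,\big|\,y,a\bigr)+O(1).$$
Indeed, $s=2^a\lfloor t/2^a\rfloor$ gives the upper bound. For any $s$, the second term in the definition of $h_p$ pays for a self-delimiting description of $\lfloor t/2^a\rfloor-\lfloor s/2^a\rfloor$, which gives the lower bound.

Choose the bits of $t$ starting from the most significant one. All bits outside the blocks $[z,z+M)$, $z\in Z$, are zeros. If $0\le a\le\ell$ is at distance at least $M$ from $Z$, then $\lfloor t/2^a\rfloor=2^M\lfloor t/2^{a+M}\rfloor$, and so $\gamma_p(a)\le O(\log M)$. For $a$ outside $[0,\ell]$ we have $\gamma_p(a)<0$.

When we reach the block of $z\in Z$, the number $v=\lfloor t/2^{z+M}\rfloor$ is already known. Fill the block with the value $w<2^M$ that maximizes $C(2^Mv+w\,|\,y,z)$, and let $m$ be this maximum. Fewer than $2^{m-M+1}$ numbers $v'$ satisfy $C(2^Mv'+w'\,|\,y,z)\le m$ for all $w'<2^M$. They can be enumerated given $y,z,m,M$. We describe $v$ by $M$ and by its ordinal number in this enumeration, written with exactly $m-M+1$ bits, which also determines~$m$. Hence $C(v\,|\,y,z+M)\le m-M+O(\log M)$, as required.\eop

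\smallskip

We call this $p$ the \emph{intended code} of $Z$. For an arbitrary code $p$, its \emph{points} are the integers $a$ with $\gamma_p(a)\ge M/2$. They all lie in $[M/2,\ell]$. In formulas we write
\begin{center}
\begin{tabular}{lll}
``$a$ is a point of $p$'' & as & $\gamma_p(a)\ge 2M/3$,\\
``every point of $p$ satisfies $Q$'' & as & $\forall a\,(\gamma_p(a)\ge M/3\to Q(a))$.
\end{tabular}
\end{center}
For any code, if one of these formulas is true, then so is the phrase it stands for. For the intended code of $Z$, the first formula is true for all $a\in Z$. The second is true provided that $Q$ holds at all integers at distance less than $M$ from~$Z$.

\subsection*{Arithmetic}

Put $b_i=1000M\cdot128^i$. An integer within $1\%$ of $b_i$ is said to have \emph{height}~$i$. For integers that have heights, linear inequalities with wide margins express that a height is zero, that two heights are equal, and that one height is the successor of another. Write $a\approx a'$ for $|a-a'|\le3M$. This formula is true if the distance is at most $2M$, and false if it exceeds~$4M$.

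A code is a \emph{ladder} if the following two conditions hold:
\begin{itemize}
\item every point $a$ satisfies $a\approx b_0$, or $a\approx128a'$ for some point $a'$;
\item for every two points $a,a'$, either $a\approx a'$ or one is at least twice the other.
\end{itemize}
The intended code of $\{b_0,\ldots,b_m\}$ is a ladder. In any ladder $a\approx128a'$ implies $a'<a$. So, by induction, every point is within $4M(1+128+\cdots+128^i)$ of some $b_i$, and therefore has a height. Points of the same height differ by at most~$4M$.

A \emph{numeral} is an integer that is a point of some ladder. Thus every $b_i$ is a numeral, and every numeral has a height.

\smallskip

\textbf{Lemma 4}. \emph{Every arithmetical relation between the heights of numerals is expressed by a formula, without any error. The height is a definable function on numerals.}

\smallskip

\textbf{Proof}. Given a ladder, say that an integer $g$ \emph{represents} $(i,j,l)$ if $g\approx a+2a'+4a''$ for some points of the ladder with heights $i,j,l$.

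An integer represents at most one triple. To see this, fix one point of each height that occurs. Replacing points by the fixed ones changes a sum by at most $28M$. The coefficient at each height is a sum of a subset of $\{1,2,4\}$, and these coefficients determine the triple. For two different triples, let $h$ be the greatest height where the coefficients differ. Then the two sums of fixed points differ by at least $b_h(0.99-7\cdot1.01/128)>900M$, which exceeds all the errors.

We express $i+j=l$ by saying that there are a ladder and a code $p$ such that:
\begin{itemize}
\item some point of $p$ represents $(i,j,l)$;
\item every point of $p$ either represents a triple $(i',0,i')$, or represents a triple $(i',j'+1,l'+1)$ such that some point of $p$ represents $(i',j',l')$.
\end{itemize}
If this formula is true, then uniqueness and induction on $j'$ show that all triples represented by points of $p$ are correct sums. Conversely, let $i+j=l$. Take the intended codes of $\{b_0,\ldots,b_l\}$ and of $\{b_i+2b_s+4b_{i+s}:0\le s\le j\}$.

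Multiplication is expressed in the same way, with the base $(i',0,0)$ and the step from $(i',j',l')$ to $(i',j'+1,l'+i')$. The step uses the formula for addition. Quantifiers over natural numbers become quantifiers over numerals. Finally, the height of a numeral $a$ is $\frac17\log a+O(1)$.\eop

\smallskip

Through the standard enumeration of strings, numerals also serve as names of strings. We write $\num{x}$ for any numeral that names~$x$. A formula can now use the length and the bits of $x$ if it is given~$\num{x}$. It remains to connect $\num{x}$ with the value of a string variable.

\subsection*{Approximate coordinates}

\textbf{Lemma 5}. \emph{There is a formula $\Near(w,\num{x})$ such that, for all sufficiently large $n$ and all $x\in\B^n$, it is true for $w=x$, and it implies $C(x|w)=O(n/\log n)$.}

\smallskip

\textbf{Proof}. Let $q$ be the least integer with $q^2\lfloor\log q\rfloor\ge n$. Pad $x$ with zeros and view it as a $q\times q$ array of numbers $x_{ij}<q$. The formula is
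 $$\exists y\ \bigl[\,C(y)\le q^2\ \land\ \forall i,j<q\ \ \Delta(x_{ij}\,|\,w,y;\,i,j)\le c_1\bigr].$$
Here $q,i,j,x_{ij}$ are handled by numerals, and their heights are substituted into~$\Delta$. For $w=x$ take $y=\omega_q$ and apply Lemma~2.

Conversely, suppose that the formula is true. Adding $\omega_q$ to the conditions increases $\Delta$ by at most $O(1)$. So Lemma~2 gives $C(x_{ij}\,|\,w,y,\omega_q,i,j)=O(1)$ for all $i,j$. To obtain $x$ from $w$, it is enough to specify $n$, $y$, $\omega_q$ and these $q^2$ programs of bounded length. This takes $O(q^2)=O(n/\log n)$ bits.\eop

\subsection*{Exact coordinates}

The error $O(n/\log n)$ has to be reduced to $O(1)$. We use an operation so irregular that approximate knowledge of its arguments and its value usually determines them exactly. It resembles the non-malleable two-source extractors of Cheraghchi and Guruswami~\cite{cg}, and is also obtained by a random choice.

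For an integer $k$ put $n=30k$, $T=2^k$ and $N=2^n=T^{30}$. A \emph{cell} is a triple $(x,i,j)$, where $x$ is a string of length less than $k$ and $i,j\in\B^n$. Let $\Phi$ map cells to $\B^n$, and let $E$ be a symmetric relation on $\B^n$ (loops are allowed). Two distinct cells $z=(x,i,j)$ and $z'=(x',i',j')$ are \emph{confusable} if
 $$(i,i')\in E,\qquad (j,j')\in E,\qquad (\Phi(z),\Phi(z'))\in E.$$

\textbf{Lemma 6}. \emph{For all sufficiently large $k$ there is a map $\Phi$ such that:}

(a) \emph{for each $x$, every value is taken on at most $2N$ cells $(x,i,j)$;}

(b) \emph{for every $E$ with degrees at most $T^4$, fewer than $N^2/4$ cells belong to confusable pairs.}

\smallskip

\textbf{Proof}. Choose the values of $\Phi$ independently and uniformly. By the Chernoff bound, (a) fails with probability at most $TNe^{-N/3}$.

Fix $E$. Call a pair of distinct cells a \emph{candidate} if it satisfies the first two conditions above. Each cell is in at most $T^9$ candidates, so there are at most $T^{10}N^2$ candidates. Suppose that (b) fails for $E$, and take a maximal family of disjoint confusable pairs. Every cell of a confusable pair either belongs to this family or is confusable with one of its cells. So the family has at least $N^2/(8(T^9+1))$ pairs. For large $k$ this exceeds $m=N^2/T^{10}=T^{50}$.

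There are at most $(eT^{20})^m$ ways to choose $m$ disjoint candidates. By independence, all of them are confusable with probability at most $(T^4/N)^m$. So (b) fails for $E$ with probability at most $(e/T^6)^m\le2^{-T^{50}}$. The number of relations $E$ is at most $(N+1)^{NT^4}=2^{O(kT^{34})}$, and the union bound finishes the proof.\eop

\smallskip

Let $\Phi_k$ be the first such map. It is computable from $k$ without an oracle. Define the formula $\Knows(u,\num{x})$ as follows. It says that $|x|\le C(u)$ and that, for every $k>|x|$ with $k\ge c_3$ and all $i,j\in\B^n$, there are strings $v_1,v_2,v_3$ such that
\begin{gather*}
C(v_1),\,C(v_2),\,C(v_3)\le n+c_2,\qquad C(v_3\,|\,v_1,v_2,u)\le c_2,\\
\Near(v_1,\num{i}),\qquad\Near(v_2,\num{j}),\qquad\Near\bigl(v_3,\num{\Phi_k(x,i,j)}\bigr).
\end{gather*}
Here $|x|$ is the length of $x$, and the quantifiers over $k,i,j$ use numerals.

\smallskip

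\textbf{Lemma 7}. \emph{The formula $\Knows(u,\num{x})$ is true if $u$ encodes a pair $(x,z)$ and $C(u)-|x|$ exceeds a suitable constant. For every $u$, it implies $C(x|u)=O(1)$.}

\smallskip

\textbf{Proof}. For the first claim take $v_1=i$, $v_2=j$, $v_3=\Phi_k(x,i,j)$.

Now suppose that the formula is true. Then $|x|\le|u|+O(1)$. Let $k$ be $|u|$ plus a large constant. The formula applies to this $k$, and $k$ is computable from~$u$. For a constant $d$, consider the set $Y$ of all strings $x'$ of length less than $k$ such that every cell $(x',i,j)$ has a \emph{witness}, that is, a triple $(v_1,v_2,v_3)$ with
\begin{gather*}
C(v_1),\,C(v_2),\,C(v_3)\le n+d,\qquad C(v_3\,|\,v_1,v_2,u)\le d,\\
C(i\,|\,v_1)<k,\qquad C(j\,|\,v_2)<k,\qquad C(\Phi_k(x',i,j)\,|\,v_3)<k.
\end{gather*}
By Lemma~5 we have $x\in Y$ for a suitable $d$, which does not depend on $k$. The set $Y$ can be enumerated given~$u$. So it is enough to bound its size by a constant.

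Call two strings in $\B^n$ (possibly equal) \emph{adjacent} if both have complexity less than $k$ conditional on the same $v$ with $C(v)\le n+d$. There are at most $2^{d+1}NT^2\le NT^3$ ordered adjacent pairs. Hence at most $N/T$ strings have more than $T^4$ neighbors; call them \emph{heavy}. Let $E$ be the adjacency relation restricted to non-heavy strings.

Call a cell $z=(x',i,j)$ \emph{good} if none of $i,j,\Phi_k(z)$ is heavy and $z$ is not in a confusable pair. By Lemma~6, for each $x'$ at most $4N^2/T+N^2/4$ cells are not good. So at least $N^2/2$ are good. Two distinct good cells cannot have a common witness, since they would then be confusable. The first line of the definition allows at most $2^{3d+3}N^2$ witnesses in total. Therefore $\#Y\le2^{3d+4}$.\eop

\smallskip

\textbf{Lemma 8}. \emph{There is a formula $\Same(w,\num{x})$ that is true for $w=x$ and implies $C(x|w)=O(1)$ and $C(w|x)=O(1)$.}

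\smallskip

\textbf{Proof}. Let $\Below(w,\num{x})$ be the formula
 $$\forall u\ \bigl(\Knows(u,\num{x})\to C(w|u)\le c_4\bigr).$$
By Lemma~7 it is true for $w=x$. Suppose that it is true for some $w$. Consider the strings $z$ of length $|x|+d$, where $d$ is a large constant. For at least half of them $C(x,z)\ge|x|+d-1$. For these $z$ the pair $u=(x,z)$ satisfies $\Knows(u,\num{x})$, so $C(w|x,z)\le d'$ for a constant~$d'$. At most $2^{d'+2}$ strings $w$ satisfy this inequality for at least half of all $z$, and they can be enumerated given~$x$. Hence $C(w|x)=O(1)$.

Now let $\Same(w,\num{x})$ be
 $$\Below(w,\num{x})\ \land\ \forall w'\,\bigl(\Below(w',\num{x})\to C(w'|w)\le c_5\bigr).$$
It is true for $w=x$ by what we have just shown. Its first part implies $C(w|x)=O(1)$. Its second part, with $w'=x$, implies $C(x|w)=O(1)$.\eop

\smallskip

Consequently $C(x|y)$ is a definable function of the numerals $\num{x},\num{y}$. The formula is
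 $$\exists w\,\exists w'\ \bigl(\Same(w,\num{x})\land\Same(w',\num{y})\land C(w|w')\le t\bigr).$$

\subsection*{Speaking about the oracle}

\textbf{Proof of Theorem 2}. Let $\mathcal{T}_s$ be the tree of all strings whose prefixes $\tau$ all satisfy $C(\tau\,|\,|\tau|)\le s$. It has fewer than $2^{s+1}$ strings of each length, and so has finitely many infinite paths. We use the relativized form of Meyer's theorem~\cite{loveland}: a sequence is $A$-computable if and only if it is a path in some~$\mathcal{T}_s$.

By the last formula, we can write ``$\tau\in\mathcal{T}_s$'' for strings $\tau$ named by numerals. Let $d$ be one more sufficiently large parameter. Then this formula is true on $\mathcal{T}_{s-d}$ and false outside $\mathcal{T}_{s+d}$. Call $(s,\num{\tau})$ an \emph{index} if it satisfies the following two formulas:
\begin{itemize}
\item $\mathcal{T}_s$ contains extensions of $\tau$ of all lengths $n\ge|\tau|$;
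\item for every $m$ there is $n>\max(m,|\tau|)$ such that all $n$-bit extensions of $\tau$ in $\mathcal{T}_{s+4d}$ have the same $m$th bit.
\end{itemize}
For an index, $\mathcal{T}_{s+d}$ has an infinite path through $\tau$ by K\"onig's lemma, and $\mathcal{T}_{s+3d}$ has at most one. So both trees have the same unique path $Z$ through $\tau$, and $Z$ is $A$-computable. Consider the formula ``for every $n>\max(m,|\tau|)$, some $n$-bit extension of $\tau$ in $\mathcal{T}_{s+2d}$ has $m$th bit~$1$''. By K\"onig's lemma again, it is true exactly when the $m$th bit of $Z$ is~$1$.

Conversely, every $A$-computable $Z$ has an index. Choose $s$ such that $Z$ is a path in $\mathcal{T}_{s-d}$, and a prefix $\tau$ that separates $Z$ from the other paths in $\mathcal{T}_{s+5d}$.

Thus we can quantify over $A$-computable sequences and express their arithmetical properties without error. Let $\varphi_P$ say: \emph{there is an index whose sequence has property $P$ and computes the sequence of every index}. The $A$-computable sequences that compute all $A$-computable sequences are exactly those Turing equivalent to~$A$. So, after the parameters are bound, $\varphi_P$ is true if and only if $P(A)$.\eop

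\subsection*{A single axiom}

\textbf{Proof of Theorem 3}. Say that an integer $s$ is a \emph{value} of a numeral if the formula ``$s$ differs from its height by at most $c_6$'' holds. Take the conjunction of the following statements, and bind the parameters as before.
\begin{enumerate}
\item Numerals are positive. The formula for equality of heights defines an equivalence relation on numerals. The formulas for addition and multiplication define operations on its classes that satisfy the finitely many axioms of the non-negative part of a discretely ordered ring. If one class is less than another in this structure, then its numerals are smaller as integers.
\item Every numeral has a value, and the values are not bounded from above. If $s,s',s''$ are values of numerals for $i$, $j$, $i+j$, then $|s+s'-s''|\le c_7$.
\item For every $w$ there is $\num{x}$ with $\Same(w,\num{x})$, and for every $\num{x}$ there is such a~$w$.
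\item If $\Same(w,\num{x})$ and $\Same(w',\num{x'})$, then the term $K(w|w')$ is within $c_8$ of a value of a numeral for the \emph{unrelativized} complexity of $x$ given~$x'$. This complexity is an arithmetical function, so it can be written using numerals.
\end{enumerate}
By Lemmas 4 and 8, the sentence is true for every function $K+O(1)$.

Suppose that it is true for $(X,D)$. By (1), the classes of numerals are well ordered, and every non-zero class has a predecessor. So they form the standard model of arithmetic, and arithmetical formulas have their usual meaning.

Choose one value $s(i)$ for each natural number~$i$. By (2), the function $s$ is additive up to a bounded error. Hence $s(i)=\lambda i+O(1)$, where $\lambda=\lim s(i)/i$. Again by (2), any two values for the same $i$ differ by at most $2c_7$, and $\lambda>0$. Let $w\sim x$ mean that $\Same(w,\num{x})$ holds for some numeral naming~$x$. By (3), every element of either side has a partner. By (4), we have $D(w|w')=\lambda K(x|x')+O(1)$ whenever $w\sim x$ and $w'\sim x'$.\eop

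\begin{thebibliography}{99}

\bibitem{cg} M.~Cheraghchi, V.~Guruswami, Non-malleable coding against bit-wise and split-state tampering. \emph{Theory of Cryptography Conference}, 2014.

\bibitem{ef} H.-D.~Ebbinghaus, J.~Flum, \emph{Finite Model Theory}. Springer, 1995.

\bibitem{friedman} H.~Friedman, Higher set theory and mathematical practice. \emph{Annals of Mathematical Logic}, \textbf{2} (1971).

\bibitem{li} C.~T.~Li, First-order theory of probabilistic independence and single-letter characterizations of network capacity region. \emph{IEEE Transactions on Information Theory}, \textbf{69} (2023).

\bibitem{loveland} D.~W.~Loveland, A variant of the Kolmogorov concept of complexity. \emph{Information and Control}, \textbf{15} (1969).

\bibitem{mmsv} An.~A.~Muchnik, I.~Mezhirov, A.~Shen, N.~Vereshchagin, Game interpretation of Kolmogorov complexity. arXiv:1003.4712 (2010).

\bibitem{mr} An.~A.~Muchnik, A.~Romashchenko, Stability of properties of Kolmogorov complexity under relativization. \emph{Problems of Information Transmission}, \textbf{46} (2010).

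\bibitem{msv} An.~A.~Muchnik, A.~Shen, M.~Vyugin, Game arguments in computability theory and algorithmic information theory. arXiv:1204.0198 (2012).

\bibitem{nss} A.~Nies, R.~A.~Shore, T.~A.~Slaman, Interpretability and definability in the recursively enumerable degrees. \emph{Proceedings of the London Mathematical Society}, \textbf{77} (1998).

\bibitem{sacks} G.~E.~Sacks, \emph{Higher Recursion Theory}. Springer, 1990.

\bibitem{suv} A.~Shen, V.~A.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}. American Mathematical Society, 2017.

\bibitem{shore} R.~A.~Shore, On homogeneity and definability in the first-order theory of the Turing degrees. \emph{Journal of Symbolic Logic}, \textbf{47} (1982).

\bibitem{sw} T.~A.~Slaman, W.~H.~Woodin, Definability in the Turing degrees. \emph{Illinois Journal of Mathematics}, \textbf{30} (1986).

\bibitem{taveneaux} A.~Taveneaux, Towards an axiomatic system for Kolmogorov complexity. arXiv:1102.0686 (2011).

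\bibitem{ver} N.~Vereshchagin, Kolmogorov complexity and games. \emph{Bulletin of the EATCS}, \textbf{94} (2008).

\end{thebibliography}

\end{document}
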